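# Optimal Rates for Linear CMDPs with Nonlinear Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic constrained Markov decision processes (CMDPs) whose unknown transitions are linear in known features, but whose losses and constraints are arbitrary bounded functions, chosen by an adversary and revealed after each episode. When these functions are also linear, Yu, Wei and Lee (2026) obtain $\widetilde O(\sqrt K)$ regret and hard constraint violation in $K$ episodes. We show that the role of this assumption depends on the adversary. Against an oblivious adversary it is unnecessary, and the optimal rate remains $\widetilde\Theta(\sqrt K)$. We attain this rate in polynomial time with mixed policies, and in exponential time with Markov policies. Against an adaptive adversary the optimal rate becomes $\widetilde\Theta(K^{3/4})$. The lower bound holds with one feature, horizon two, and a known strictly safe policy. The main obstacle to the $\sqrt K$ rate is that the dual weights pass one bit about the data to the policy in every episode, which defeats covering arguments. We replace uniform concentration by a pipeline of primal learners, coupled by extragradient steps, that reads each batch of data along one anti-diagonal. No upper bound requires Slater's condition or depends on the number of states.

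## 1 Introduction

In safe reinforcement learning, an agent must keep an expected cost within a budget while it learns to act. The CMDP is the usual model of this task (Altman, 1999). For large state spaces, one commonly assumes that transitions, losses and constraints are all linear in one known feature map.

Recent work allows the losses and constraints of a linear CMDP to change adversarially. Yu, Bae and Lee (2026a) obtained $\widetilde O(K^{3/4})$ bounds for adversarial losses. Yu, Wei and Lee (2026), henceforth YWL, reached $\widetilde O(\sqrt K)$ with adversarial constraints as well. Their bound covers *hard* violation, in which slack in one episode cannot offset a violation in another.

The three linearity assumptions have different standing in that result. The transitions are unknown, so they need structure to be learnable. The losses and constraints are shown to the agent in full, so nothing about them has to be estimated. Moreover, a typical safety cost, such as the indicator of today's obstacles, has no reason to lie in the span of the features that describe the dynamics. We therefore ask: *under full information, do the constraints need to be linear at all?*

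**Main Contributions.** We determine the optimal dependence on $K$ without this assumption (Table 1).

- Against an oblivious adversary, a polynomial-time algorithm has regret and hard violation $\widetilde O(d^2H^5\sqrt K)$ for arbitrary losses and constraints (Theorem 1). Its analysis uses no covering number.
- That algorithm draws one of several Markov policies at the start of each episode. A variant attains the $\sqrt K$ rate with a single Markov policy per episode, at exponential computational cost (Theorem 2).
- An adaptive adversary can force hard violation $\Omega(K^{3/4})$ (Theorem 3), and a polynomial-time algorithm matches this exponent (Theorem 4). Thus the two adversaries have different minimax exponents, even though feedback is complete.

To our knowledge, no earlier bound independent of the number of states covers nonlinear adversarial constraints in linear MDPs.

**Table 1.** Rates for regret and, where there are constraints, hard violation. Transitions are linear and unknown throughout.

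| Result | Losses | Constraints | Adversary | Rate | Policies | Poly. time |
|---|---|---|---|---|---|---|
| Zhong and Zhang (2023) | arbitrary | none | adaptive | $K^{3/4}$ | Markov | yes |
| YWL | linear | linear | either | $\sqrt K$ | Markov | yes |
| **Theorem 1** | arbitrary | arbitrary | oblivious | $\sqrt K$ | mixed | yes |
| **Theorem 2** | arbitrary | arbitrary | oblivious | $\sqrt K$ | Markov | no |
| **Theorem 3** | arbitrary | arbitrary | adaptive | $\Omega(K^{3/4})$ | any | – |
| **Theorem 4** | arbitrary | arbitrary | adaptive | $K^{3/4}$ | Markov | yes |

## 2 Problem Setting

**Notation.** We write $[x]_+=\max\{x,0\}$ and $\operatorname{avg}_i=\frac1n\sum_{i=1}^n$. The Euclidean norm is $\|\cdot\|$, and $\Pi_Z$ is the projection onto $Z$. Throughout, $H,K,|\mathcal A|\ge2$ and $\delta\in(0,1)$. We set $\iota=C_0\log(dH|\mathcal A|K/\delta)$ for a large absolute constant $C_0$, and $\widetilde O$ hides powers of $\iota$. Standard facts (F1)–(F6) are stated in Appendix F.

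**Adversarial CMDPs.** The state space $\mathcal S$ and action space $\mathcal A$ are finite. Each episode starts at $s_1$ and has $H$ steps. In episode $k$ the agent executes a policy $\pi^k$. It then receives functions $f_h^k,g_h^k:\mathcal S\times\mathcal A\to[0,1]$, which it can evaluate anywhere from then on. Let $V_\ell^\pi=\mathbb E_\pi\sum_h\ell_h(s_h,a_h)$ and fix a budget $b\in[0,H]$.

We assume that some Markov policy satisfies $V^\pi_{g^k}\le b$ for all $k$. Let $\pi^\star$ minimize $\sum_kV^\pi_{f^k}$ among such policies. As in YWL,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_{f^k}^{\pi^k}-V_{f^k}^{\pi^\star}\big),\qquad \mathrm{Vio}(K)=\sum_{k=1}^K\big[V_{g^k}^{\pi^k}-b\big]_+ .$$
An *oblivious* adversary fixes all the functions in advance. An *adaptive* adversary may choose $(f^k,g^k)$ after seeing the first $k-1$ episodes. Both may know the transitions.

**Linear transitions.** We have $\mathbb P_h(s'|s,a)=\phi(s,a)^\top\mu_h(s')$, where $\phi(s,a)\in\mathbb R^d$ is known and $\mu_h$ is unknown. We assume $\|\phi\|\le1$ and $\|\sum_{s'}|\mu_h(s')|\|\le\sqrt d$. Hence $\mu_hV:=\sum_{s'}\mu_h(s')V(s')$ has norm at most $\sqrt d\|V\|_\infty$. Nothing relates $f^k$ or $g^k$ to $\phi$.

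**Remark.** A *mixed* policy draws one of several Markov policies at the start of the episode, and its value is the average of their values. Its hard violation permits no cancellation across episodes, but it does average over this draw. Among our upper bounds, only Theorem 1 uses mixed policies.

## 3 Difficulty and Our Approach

The policy of YWL is a softmax of $\sum_{\tau<k}(\hat Q_f^\tau+\bar Y_\tau\hat Q_g^\tau)$, where $\bar Y_\tau$ vanishes unless the estimated cost reaches $b$. With linear costs this sum has $O(d^2)$ parameters, whatever the weights are. Without linearity it contains $\sum_\tau\bar Y_\tau g^\tau$, which has $K$ data-dependent coefficients.

This is a problem even if all constraints are fixed in advance. Take $s\in\{\pm1\}^K$, $a\in\{\pm1\}$ and $g^\tau(s,a)=(1+as_\tau)/2$. At learning rate $K^{-1/2}$, binary weight vectors at Hamming distance at least $K/4$ give policies that differ by a constant at some state. The log covering number is therefore $\Omega(K)$. Using new data for each weight is also too expensive, because each constraint value is needed to accuracy $K^{-1/2}$.

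Our approach has three parts. Here we suppress $d$, $H$ and logarithms.

First, we replace the discontinuous weight by $n\approx\sqrt K$ Lipschitz steps. We run $n$ copies of the primal learner. For each constraint, the weight is passed from copy $i$ to copy $i+1$ by an extragradient step. Averaging over the copies recovers the positive part up to $O(1/n)$.

Second, we cut time into about $\sqrt K$ blocks. The work of copy $i$ in block $t$ takes its inputs from the cells $(t-1,i)$ and $(t,i-1)$. Cells on one anti-diagonal do not influence each other, so they can share a batch of data. Thus $O(\sqrt K)$ batches of size $\sqrt K$ suffice, and each constraint is still evaluated on order $K$ samples.

Third, one batch is accurate only to $K^{-1/4}$, and a copy adapts to its batch during a block. We show that the resulting bias is the *square* of this error. The remaining error is a martingale across copies, and it averages to $K^{-1/2}$.

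## 4 Algorithm

### 4.1 Description of Algorithm 1

The parameters are
$$\kappa=\frac1{4H\sqrt{d\iota}},\quad \lambda=\frac1{dK^2},\quad B=\lceil dH\sqrt K\rceil,\quad n=\Big\lceil\frac KB\Big\rceil,\quad \eta=\frac1{12H^2B},$$
$$E=\lceil5dH\log_2(2dK)\rceil,\qquad M=5nE,\qquad \Gamma=C_1d^2H^5\iota^3\sqrt K,$$
where $C_1$ is a large absolute constant.

**Bins.** The agent keeps $M$ bins of transitions. For each $h$ it also keeps a buffer and a matrix $\Sigma_h$, initially $\lambda I$. The *width* of a pair is
$$w_h(s,a)=\min\{1,\kappa^{-2}\|\phi(s,a)\|^2_{\Sigma_h^{-1}}\}.$$
To *flush* buffer $h$, the agent moves each of its transitions to an independent uniformly random bin and sets
$$\Sigma_h\leftarrow\Big(1-\frac1{2d}\Big)\Sigma_h+\frac G2,\qquad G=\frac1M\sum_{\text{buffer}}\tilde\phi\tilde\phi^\top,\qquad \tilde\phi=\frac{\phi}{\max\{1,\|\phi\|_{\Sigma_h^{-1}}/\kappa\}}.$$
The successor state of a stored transition is not read until its bin is *opened*. If $(\phi_\tau,s'_\tau)$ are the step-$h$ transitions in bin $j$, put
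$$\Lambda_h^j=\lambda I+\sum_\tau\phi_\tau\phi_\tau^\top,\qquad \hat\mu_h^jV=(\Lambda_h^j)^{-1}\sum_\tau\phi_\tau V(s'_\tau).$$

**Truncation and bonus.** Let $\bar\phi_h=\phi\,\mathbf 1\{w_h<1\}$ and $u_h=w_h\mathbf 1\{w_h<1\}$. Given a multiplier $Y\ge1$, initially $1$, define $c^k=f^k/Y-u$, which takes values in $[-1,1]$.

**Runs.** A *run* on bin $j$ starts from a policy $\pi^\circ$ and lasts for one block of episodes. In episode $k$ it evaluates its current policy $\pi$ by
$$\hat Q_{\ell,h}=\ell_h^k+\bar\phi_h^\top\hat\mu_h^j\hat V_{\ell,h+1},\qquad \hat V_{\ell,h}=\langle\pi_h,\hat Q_{\ell,h}\rangle,\qquad\hat V_{\ell,H+1}=0\tag{1}$$
for $\ell\in\{c,g\}$. It *outputs* $\hat V_{g,1}(s_1)-b$. Given a weight $y\in[0,1]$, it then *updates* to the policy proportional to $\pi_h\exp(-\eta(\hat Q_{c,h}+y\hat Q_{g,h}))$.

> **Algorithm 1.** For $k=1,\dots,K$:
>
> 1. If an epoch starts, open $5n$ new bins and number them $1,\dots,5n$. (The last $n$ are needed only in Section 6.) Cut the remaining episodes into blocks $t=1,2,\dots$ of length $B$. Reset all $n$ copies to the uniform policy.
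> 2. If block $t$ starts, each copy $i$ starts two runs from its current policy: a *trial* run on bin $2(t+i)-1$ and a *main* run on bin $2(t+i)$. The copy's policy $\pi^{k,i}$ is always that of its main run.
> 3. Execute the uniform mixture $\pi^k$ of $\pi^{k,1},\dots,\pi^{k,n}$. Draw $h$ uniformly, put $(s_h,a_h,s_{h+1})$ in buffer $h$, and discard the rest of the trajectory.
> 4. Observe $f^k,g^k$. Let $\hat x'_{k,i}$ and $\hat x_{k,i}$ be the outputs of the trial and main runs. Starting from $z_{k,1}=0$, set for $i=1,\dots,n$
> $$y_{k,i}=\Pi_{[0,1]}(z_{k,i}+\hat x'_{k,i}/H),\qquad z_{k,i+1}=\Pi_{[0,1]}(z_{k,i}+\hat x_{k,i}/H).$$
> Update the trial run with weight $z_{k,i}$ and the main run with weight $y_{k,i}$. Put $\hat x_k=\operatorname{avg}_i\hat x_{k,i}$.
> 5. If the widths in buffer $h$ sum to at least $6M/\kappa^2$, flush it and end the epoch.
> 6. If $Y\le K$ and the sum of $[\hat x_\tau]_+$ since $Y$ was last set is at least $2\Gamma$, double $Y$ and end the epoch.

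### 4.2 Main Result of Algorithm 1

**Theorem 1.** Against an oblivious adversary, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K),\ \mathrm{Vio}(K)\le\widetilde O\big(d^2H^5\sqrt K\big).$$
It uses $\mathrm{poly}(d,H,|\mathcal A|,K)$ arithmetic operations and function evaluations.

**Comparison.** For linear costs, YWL have a better dependence on $d$ and $H$. Theorem 1 keeps their rate in $K$ for all bounded costs. Adding the revealed functions to the feature map would not achieve this, since the dimension would grow linearly in $K$.

## 5 Analysis of Algorithm 1

This section states the main lemmas. Their proofs are in Appendices B and C.

Fix an epoch. The *truncated MDP* has kernel $\bar\phi_h^\top\mu_h$, so a trajectory stops after its first pair of width one. Bars denote expectations and values in this MDP. For costs $\ell$ with values in $[0,1]$,
$$0\le V_\ell^\pi-\bar V_\ell^\pi\le HV_w^\pi,\tag{2}$$
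because $V_w^\pi$ bounds the probability of meeting such a pair. We charge statistical errors to $U_k=V_w^{\pi^k}$, which is at least $\operatorname{avg}_i\bar V_u^{\pi^{k,i}}$.

**Lemma 1.** There are at most $E$ epochs. With probability at least $1-\delta/2$, we have $\Lambda_h^j\succeq\Sigma_h$ for all $h,j$ at all times, and $\sum_kU_k\le18HME/\kappa^2$.

Define
$$\psi_h=\kappa^{-1}\Sigma_h^{-1/2}\bar\phi_h,\qquad \xi_h^j(V)=\kappa\Sigma_h^{1/2}(\hat\mu_h^j-\mu_h)V .$$
Then $\|\psi_h\|^2=u_h$, and the error of one backup in (1) is $\psi_h^\top\xi_h^j(\hat V_{\ell,h+1})$. Call a run *regular* if all of its error vectors $\xi$ have norm at most one. Regular runs satisfy $|\hat Q_{\ell,h}|\le2(H-h+1)$. An *exact* run uses $\mu_h$ in place of $\hat\mu_h^j$, and is regular. Appendix B defines a good event $\mathcal E_g$, of probability at least $1-\delta$, on which all runs are regular.

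The first ingredient is a deterministic stability property within a block.

**Lemma 2.** Consider two regular runs on one block, both started from $\pi^\circ$. Denote their weights by $y_k,y_k'$, their policies by $\pi_k,\pi_k'$, and their outputs by $x_k,x'_k$. Let $\sigma^2=\bar V_u^{\pi^\circ}$, let $I$ be an initial segment of the block, and let $\Delta=\frac1B\sum_{k\in I}|y_k-y'_k|$. Then:

(a) The truncated trajectory law of $\pi_k$ has density in $[\frac12,2]$ with respect to that of $\pi^\circ$.

(b) For $k\in I$ and every function $F$ of the trajectory,
$$|\bar{\mathbb E}_{\pi_k}F-\bar{\mathbb E}_{\pi'_k}F|\le(\bar{\mathbb E}_{\pi^\circ}F^2)^{1/2}\,(\sigma+\Delta/4)/\sqrt H.$$

(c) $\sum_{k\in I}(x_k-x_k')^2\le32H|I|\sigma^2+\frac H8\sum_{k\in I}(y_k-y_k')^2$.

The error of a single copy can be of order $\sqrt{U_k}$. The second ingredient says that the average error is of order $U_k$. Superscripts $k,i$ refer to the main run of copy $i$ in episode $k$.

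**Lemma 3.** On $\mathcal E_g$, for every $k$ and $\ell\in\{c,g\}$,
$$\big|\operatorname{avg}_i\hat V^{k,i}_{\ell,1}(s_1)-\bar V_{\ell^k}^{\pi^k}\big|\le6U_k+H/n .$$

Together with the primal and dual regret bounds, these give the key relation.

**Lemma 4.** On $\mathcal E_g$, every epoch $I$ satisfies
$$\sum_{k\in I}\Big(\frac{V_{f^k}^{\pi^k}-V_{f^k}^{\pi^\star}}{Y}+[\hat x_k]_+\Big)\le12H^3B\log|\mathcal A|+\sum_{k\in I}\Big((H+39)U_k+\frac{3H}n+\frac HB\Big).$$

Regret can be negative, so this relation alone does not bound the violation. Doubling $Y$ separates the two quantities. Call the episodes with $Y=2^q$ *phase* $q$. Let $R_q$ be their regret against $\pi^\star$, and let $X_q$ be their sum of $[\hat x_k]_+$.

**Lemma 5.** Let $\Gamma\ge H$. Suppose that the test in Step 6 is performed at checkpoints, and that $X_q$ grows by at most $\Gamma$ between checkpoints. If $R_q/2^q+X_q\le\Gamma$ for every phase, then $\mathrm{Regret}(K)\le\Gamma$ and $\sum_k[\hat x_k]_+\le3\Gamma(\log_2K+2)$.

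## 6 Extension to Markov Policies

Converting a mixture into an equivalent Markov policy requires the unknown state occupancies. We avoid this by guessing the expected features of $\pi^\star$. Given the right guess, the problem is affine in the policy, so the copies can be averaged state by state. Exponential weights then selects among the guesses. Appendix D gives the algorithm and its proof.

**Theorem 2.** Against an oblivious adversary, there is an algorithm that executes a Markov policy $\pi^k$ in each episode and, with probability at least $1-\delta$, satisfies
$$\mathrm{Regret}(K),\ \mathrm{Vio}(K)\le\widetilde O\big(\mathrm{poly}(d,H)\sqrt K\big).$$
Its running time is $(dK)^{O(dH)}\mathrm{poly}(|\mathcal A|)$.

The exponent in Theorems 1 and 2 is optimal, since prediction with two experts is a special case.

## 7 Extension to Adaptive Adversaries

An adaptive adversary can make a new constraint uninformative on all previously visited states. The agent then sees the whole function, but it needs $\epsilon^{-2}$ new episodes to learn its mean to accuracy $\epsilon$. One policy can meet about $\epsilon^{-2}$ such constraints with equality. This suggests violation $\epsilon^{-3}$ in $\epsilon^{-4}$ episodes, and the next theorem confirms it.

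**Theorem 3.** Let $K$ be large enough, $d=1$, $H=2$, $|\mathcal A|=3$ and $b=1/2$. For every agent, even one using mixed or history-dependent policies, there are instances with $|\mathcal S|=O(K^2)$ and an adaptive adversary of each of the following kinds.

(a) All losses are zero, and $\mathbb E\,\mathrm{Vio}(K)\ge K^{3/4}/300$.

(b) A known policy satisfies every constraint with margin $1/6$, and $\mathbb E[\mathrm{Regret}(K)+2\,\mathrm{Vio}(K)]\ge K^{3/4}/150$.

The matching algorithm evaluates each constraint only on episodes that come after it.

**Theorem 4.** Against an adaptive adversary, there is a polynomial-time algorithm with Markov policies that, with probability at least $1-\delta$, satisfies
$$\mathrm{Regret}(K),\ \mathrm{Vio}(K)\le\widetilde O\big(d^{1/2}H^{9/4}K^{3/4}\big).$$

Both proofs are in Appendix E. The confidence bounds of YWL are uniform over the cost parameters, so their $\sqrt K$ rate does not depend on how those parameters are chosen. Linearity of the costs is therefore what protects that rate from an adaptive adversary.

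## 8 Conclusion

With linear transitions and arbitrary revealed costs, the optimal joint rate for regret and hard violation is $\widetilde\Theta(\sqrt K)$ against oblivious adversaries and $\widetilde\Theta(K^{3/4})$ against adaptive ones. We have not optimized the factors in $d$ and $H$. We also leave open whether the oblivious rate can be attained with Markov policies in polynomial time.

## Appendix A. Related Work

**Constraints.** The closest work is YWL, whose protocol and metrics we use. Zhou (2026) obtains $\sqrt K$ bounds without cancellation for fixed linear costs. Yu, Bae and Lee (2026b) allow a general constraint function, but it is fixed and the transitions are a linear mixture. Aggarwal (2026) shows that regret and hard violation cannot both be polynomially sublinear when each constraint value is observed once with noise. Our adaptive setting lies between that model and exact feedback, since an old constraint can be evaluated again on new samples.

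**Arbitrary losses without constraints.** Zhong and Zhang (2023) give a $K^{3/4}$ bound in linear MDPs. Liu et al. (2024) give a $K^{2/3}$ bound in low-rank MDPs with a model class.

**Techniques.** Truncating poorly covered pairs and restarting when coverage changes follow Sherman et al. (2024) and Cassel and Rosenberg (2024). Doubling $Y$ is a discrete form of the exponential penalty of Sinha and Vaze (2024), also used by YWL. The dual step is stochastic extragradient (Juditsky et al., 2011), and mixing primal iterates is common in constrained RL (Le et al., 2019). Anti-diagonal schedules are classical in parallel computing (Lamport, 1974); here they limit adaptivity. Hiding the support of a distribution from the learner is a device from adaptive data analysis (Hardt and Ullman, 2014). Theorem 4 combines batched on-policy evaluation (Liu et al., 2023; Viano et al., 2024), evaluation on later episodes (see also Kulkarni et al., 2026), and the indicator weight of YWL.

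## Appendix B. Good Event

**Proof of Lemma 1.** We have $\|\tilde\phi\|^2_{\Sigma_h^{-1}}=\kappa^2w_h$, so $\operatorname{tr}(\Sigma_h^{-1}G)\ge6$ at a flush. The new matrix dominates $(1-\frac1{2d})(\Sigma_h+G/2)$. Its determinant is therefore at least $\frac12(1+3)\det\Sigma_h=2\det\Sigma_h$. Since always $\Sigma_h\preceq(\lambda+K)I$, each buffer is flushed at most $d\log_2(1+dK^3)$ times. Also, $Y$ doubles at most $\log_2K+1$ times. Thus $E$ bounds the number of epochs, and also the number of flushes plus $H$.

Fix a flush and a bin $j$, and condition on the past before the bins are drawn. Put $S=\Sigma_h/d+G$. The matrices $\mathbf 1\{\tau\text{ goes to }j\}S^{-1/2}\tilde\phi_\tau\tilde\phi_\tau^\top S^{-1/2}$ are independent and have norm at most $d\kappa^2$. Add to them $S^{-1/2}(\Sigma_h/d)S^{-1/2}$, cut into deterministic pieces of norm at most $d\kappa^2$. The total has mean $I$. By (F4), except with probability $de^{-\iota}$, the matrix $\Lambda_h^j$ gains at least
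$$S/2-\Sigma_h/d=G/2-\Sigma_h/(2d).$$
This is the change in $\Sigma_h$, so $\Lambda_h^j\succeq\Sigma_h$ is preserved. Take a union bound over bins and flushes.

The stored widths sum to at most $7ME/\kappa^2$. The width stored in episode $k$ has conditional mean $U_k/H$. By (F3), $\sum_kU_k/H\le14ME/\kappa^2+4\iota\le18ME/\kappa^2$. ∎

**Independence.** The adversary is oblivious, and the rest of each trajectory is discarded. Hence a stored successor affects no policy before its bin is opened. We may therefore draw it at that moment without changing the law of $\pi^1,\dots,\pi^K$. Given the past at the start of an epoch, the successors in its bins are then independent, with laws $\mathbb P_h(\cdot|s_\tau,a_\tau)$.

For the analysis, continue the runs of each epoch up to episode $K$, with its bins, widths and $Y$ frozen. This takes at most $n$ blocks. Our bounds hold for every initial segment of this continuation, so they hold wherever the epoch actually ends.

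Reveal the successors by increasing bin number, and within a bin by decreasing $h$. Call a quantity *predictable at $(j,h)$* if it is determined before the step-$h$ successors of bin $j$ are revealed. By induction on $t+i$, the starting policy and all the weights of a run on bin $j$ depend only on bins below $j$. Given these inputs, the policies and estimates of the run at steps above $h$ use only $\hat\mu^j_{h'}$ with $h'>h$. Thus **every function to which a run applies $\hat\mu_h^j$ is predictable at $(j,h)$.**

**Lemma 6.** Suppose that $\Lambda_h^j\succeq\Sigma_h$ for the bins of the epoch.

(a) Let $V$ be predictable at $(j,h)$ and $v=\|V\|_\infty$. Conditionally, $\xi=\xi_h^j(V)$ has $\|\mathbb E\xi\|\le\kappa v/K$, and $\xi-\mathbb E\xi$ is $\kappa v$-sub-Gaussian in every direction. In particular, $\|\xi\|\le v/(2H)$ except with probability $2de^{-\iota}$.

(b) Let $j_1<\dots<j_n$. Let $\alpha_i\in\mathbb R^d$ and $V_i$ be predictable at $(j_i,h)$, with $\|\alpha_i\|\le1$ and $\|V_i\|_\infty\le4H$. Except with probability $2e^{-\iota}$,
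$$\big|\operatorname{avg}_i\alpha_i^\top\xi_h^{j_i}(V_i)\big|\le\operatorname{avg}_i\|\alpha_i\|^2+1/n.\tag{3}$$

*Proof.* (a) Drop the indices, and let $\varepsilon_\tau=V(s_\tau')-\phi_\tau^\top\mu V$. Then
$$\xi=\kappa\Sigma^{1/2}\Lambda^{-1}\Big(\sum_\tau\phi_\tau\varepsilon_\tau-\lambda\mu V\Big).$$
Since $\Lambda\succeq\Sigma$ and $\Lambda\succeq\lambda I$, the mean has norm at most $\kappa\sqrt{\lambda d}\,v=\kappa v/K$. For a unit vector $e$ we have $\sum_\tau(e^\top\Sigma^{1/2}\Lambda^{-1}\phi_\tau)^2\le1$, so Hoeffding's lemma gives the sub-Gaussian bound. A union bound over coordinates gives $\|\xi\|\le\kappa v(\sqrt{2d\iota}+1)\le v/(2H)$.

(b) Each centered vector is $(d\iota)^{-1/2}$-sub-Gaussian. The exponential supermartingale with parameter $2d\iota$ bounds the absolute centered sum by $\sum_i\|\alpha_i\|^2+1/(2d)$. The means add at most $n/(K\sqrt{d\iota})\le1/2$. ∎

Let $\tilde\pi^{k,i}$ be the policy of the exact run that has the same starting policy and weights as the main run of copy $i$. It is determined before the bin of that main run is revealed. The event $\mathcal E_g$ requires:

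1. The conclusions of Lemma 1 hold.
2. Every run is regular.
3. For every epoch, $k$ and $h$, inequality (3) holds with $j_i=2(t+i)$, where $t$ is the block of $k$, for each of the choices
$$(\alpha_i,V_i)=\big(\bar{\mathbb E}_{\tilde\pi^{k,i}}\psi_h,\ \hat V^{k,i}_{\ell,h+1}\big)\ \ (\ell=c,g),\qquad(\alpha_i,V_i)=\big(\bar{\mathbb E}_{\pi^\star}\psi_h,\ \hat V^{k,i}_{c,h+1}+y_{k,i}\hat V^{k,i}_{g,h+1}\big).$$

Item 2 follows from Lemma 6(a) by backward induction on $h$, since $\|\hat V_{\ell,h+1}\|_\infty\le2H$ gives $\|\xi\|\le1$. For item 3, replace $V_i$ by zero whenever its norm exceeds $4H$. This preserves predictability and changes nothing under item 2. The policy $\pi^\star$ is deterministic because the adversary is oblivious. Only $\mathrm{poly}(d,H,K)$ events are involved, so $\Pr(\mathcal E_g)\ge1-\delta$.

## Appendix C. Deferred Proofs for Section 5 and Theorem 1

**Proof of Lemma 2.** Write $\pi_\theta\propto\pi^\circ e^\theta$. Let $\theta^k$ and $\theta'^k$ be the accumulated exponents of the two runs. For a family of functions $\theta=(\theta_h)$, put $\|\theta\|_\circ^2=\bar{\mathbb E}_{\pi^\circ}\sum_h\theta_h(s_h,a_h)^2$.

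(a) Regularity gives $|\theta^k|\le4H\eta B=1/(3H)$. Each action probability changes by a factor of at most $e^{2/(3H)}$, and $e^{2/3}<2$. The same holds for trajectories started from any pair, and for all exponents between $\theta^k$ and $\theta'^k$.

(b) Let $\theta,\theta'$ be two such exponents, and let $\gamma=\theta-\theta'$. Along the segment between them, the derivative of $\bar{\mathbb E}F$ is $\bar{\mathbb E}[FS]$, where
$$S=\sum_h\big(\gamma_h(s_h,a_h)-\langle\pi_h,\gamma_h\rangle(s_h)\big)$$
and $\pi$ is the current policy. The terms of $S$ are martingale differences, so $\bar{\mathbb E}S^2\le\bar{\mathbb E}\sum_h\gamma_h^2$. Cauchy–Schwarz and (a) give
$$|\bar{\mathbb E}_{\pi_\theta}F-\bar{\mathbb E}_{\pi_{\theta'}}F|\le2(\bar{\mathbb E}_{\pi^\circ}F^2)^{1/2}\|\theta-\theta'\|_\circ.\tag{4}$$
Apply (4) from each pair $(s_h,a_h)$ to the remaining cost. Square, average under $\pi^\circ$, and sum over $h$. For $|\ell|\le2$ this gives
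$$\|\bar Q_\ell^{\pi_\theta}-\bar Q_\ell^{\pi_{\theta'}}\|_\circ\le4H^{3/2}\|\theta-\theta'\|_\circ.\tag{5}$$
Next, unrolling (1) for a policy $\pi$ of either run gives
$$(\hat Q_{\ell,h}-\bar Q^\pi_{\ell,h})(s,a)=\bar{\mathbb E}_\pi\Big[\sum_{h'\ge h}\psi_{h'}^\top\xi_{h'}\ \Big|\ s_h=s,\ a_h=a\Big],\qquad\|\xi_{h'}\|\le1.\tag{6}$$
By Cauchy–Schwarz and (a), for $\ell\in\{c,g\}$,
$$\|\hat Q_\ell-\bar Q_\ell^\pi\|_\circ\le\sqrt2H\sigma,\qquad|\hat V_{\ell,1}(s_1)-\bar V_\ell^\pi|\le\sqrt{2H}\,\sigma.\tag{7}$$

Let $D=\max_{k\in I}\|\theta^k-\theta'^k\|_\circ$. The update directions of the two runs in episode $\tau$ differ by three contributions: four estimation errors bounded by (7), a change of policy bounded by (5), and the term $(y_\tau-y'_\tau)\bar Q_g^{\pi'_\tau}$. Since $\|\bar Q_g^{\pi'_\tau}\|_\circ\le H^{3/2}$,
$$D\le\eta B\big(6H\sigma+4H^{3/2}D+H^{3/2}\Delta\big)\le\frac\sigma{2H}+\frac D4+\frac{\Delta}{12\sqrt H}.$$
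Thus $2D\le\frac{4\sigma}{3H}+\frac{2\Delta}{9\sqrt H}\le(\sigma+\Delta/4)/\sqrt H$, and (4) proves (b).

(c) Part (b) with $F=\sum_hg_h^k$, together with (7), gives $|x_k-x'_k|\le\sqrt H(4\sigma+\Delta/4)$. Square, sum, and use $|I|\Delta^2\le\sum_{k\in I}(y_k-y_k')^2$. ∎

Below, $\sigma_i$ is the value of $\sigma$ for copy $i$ in the block under consideration. By Lemma 2(a), for every $k$ in that block,
$$\operatorname{avg}_i\sigma_i^2\le2U_k.\tag{8}$$

**Proof of Lemma 3.** Let $\xi_{h,i}$ be the error vectors of copy $i$ for the cost $\ell$ in episode $k$. Put $F_i=\sum_h\psi_h(s_h,a_h)^\top\xi_{h,i}$, with these vectors held fixed. By (6), the error of copy $i$ is $\bar{\mathbb E}_{\pi^{k,i}}F_i$.

We have $\bar{\mathbb E}_{\pi^\circ}F_i^2\le H\sigma_i^2$. Lemma 2(b) with $\Delta=0$ therefore gives
$$|\bar{\mathbb E}_{\pi^{k,i}}F_i-\bar{\mathbb E}_{\tilde\pi^{k,i}}F_i|\le\sigma_i^2.$$
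Moreover, $\bar{\mathbb E}_{\tilde\pi^{k,i}}F_i=\sum_h\alpha_{h,i}^\top\xi_{h,i}$ with $\alpha_{h,i}=\bar{\mathbb E}_{\tilde\pi^{k,i}}\psi_h$. Jensen's inequality and Lemma 2(a) give $\sum_h\|\alpha_{h,i}\|^2\le2\sigma_i^2$. Applying (3) for each $h$ bounds the absolute average error by $3\operatorname{avg}_i\sigma_i^2+H/n$. Now use (8). ∎

Combining Lemma 3 with (2) yields
$$V_{f^k}^{\pi^k}/Y\le\operatorname{avg}_i\hat V_{c,1}^{k,i}(s_1)+(H+7)U_k+H/n,\tag{9}$$
$$V_{g^k}^{\pi^k}-b\le\hat x_k+(H+6)U_k+H/n.\tag{10}$$

**Proof of Lemma 4.** *Dual bound.* For each $k$, apply (F6) across the copies with $\rho=1/H$ and $v=\mathbf 1\{\hat x_k>0\}$. This gives
$$[\hat x_k]_+-\operatorname{avg}_iy_{k,i}\hat x_{k,i}\le\frac H{2n}+\operatorname{avg}_i\Big(\frac{(\hat x_{k,i}-\hat x'_{k,i})^2}{2H}-\frac H2(y_{k,i}-z_{k,i})^2\Big).$$
Sum over the episodes of one block, and apply Lemma 2(c) to the main and trial runs of each copy. The terms $(y_{k,i}-z_{k,i})^2$ have total coefficient $\frac1{16}-\frac H2<0$. Using (8) and summing over blocks,
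$$\sum_{k\in I}\big([\hat x_k]_+-\operatorname{avg}_iy_{k,i}\hat x_{k,i}\big)\le\sum_{k\in I}\Big(32U_k+\frac H{2n}\Big).\tag{11}$$

*Primal bound.* Let $\hat Q^{k,i}=\hat Q_c^{k,i}+y_{k,i}\hat Q_g^{k,i}$, and define $\hat V^{k,i}$ likewise. By (F2) in the truncated MDP,
$$\hat V_1^{k,i}(s_1)-\bar V^{\pi^\star}_{c^k+y_{k,i}g^k}=\sum_h\bar{\mathbb E}_{\pi^\star}\langle\hat Q_h^{k,i},\pi_h^{k,i}-\pi_h^\star\rangle(s_h)+\sum_h(\bar{\mathbb E}_{\pi^\star}\psi_h)^\top\xi_h^{2(t+i)}(\hat V_{h+1}^{k,i}).$$
At each state, copy $i$ performs exponential weights throughout the epoch, with losses in $[-4H,4H]$. By (F1), the first term sums over $k\in I$ to at most $12H^3B\log|\mathcal A|+H|I|/B$. By (3) and Jensen's inequality, the second term averages over $i$ to at most $\bar V_u^{\pi^\star}+H/n$. Feasibility and (2) give
$$\bar V^{\pi^\star}_{c^k+y_{k,i}g^k}\le V_{f^k}^{\pi^\star}/Y-\bar V_u^{\pi^\star}+y_{k,i}b .$$
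The two terms $\bar V_u^{\pi^\star}$ cancel, so
$$\sum_{k\in I}\Big(\operatorname{avg}_i\big(\hat V_{c,1}^{k,i}(s_1)+y_{k,i}\hat x_{k,i}\big)-\frac{V_{f^k}^{\pi^\star}}Y\Big)\le12H^3B\log|\mathcal A|+|I|\Big(\frac HB+\frac Hn\Big).$$
Adding (9) and (11) proves the lemma. ∎

**Proof of Lemma 5.** If $X_q\ge2\Gamma$, then $-HK\le R_q\le-2^q\Gamma$, so $2^q\le K$. Hence the condition $Y\le K$ never prevents a doubling, every $X_q$ is at most $3\Gamma$, and there are at most $\log_2K+2$ phases. If $\bar q$ is the last phase, the regret is at most $2^{\bar q}\Gamma-\sum_{q<\bar q}2^q\Gamma=\Gamma$. ∎

**Proof of Theorem 1.** If $K<d^2H^2$, the trivial bound $HK$ suffices. Otherwise $n\le2\sqrt K/(dH)$ and $K/n\le B\le2dH\sqrt K$. On $\mathcal E_g$, the right-hand sides in Lemma 4 sum over all epochs to
$$O\big(EH^3B\iota+H^2ME/\kappa^2+HB+HK/B\big)=O\big(d^2H^5\iota^3\sqrt K\big).$$
This bound does not depend on $C_1$, so it is at most $\Gamma$ for large $C_1$. Each phase is a union of epochs, and $[\hat x_k]_+\le2H\le\Gamma$. Lemma 5 gives $\mathrm{Regret}(K)\le\Gamma$. With (10), it also gives $\mathrm{Vio}(K)\le3\Gamma(\log_2K+2)+\Gamma$.

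Each policy is specified by the revealed functions, the matrices $\Sigma_h$, at most $K$ weights, and at most $2HK$ regression vectors. It is evaluated only at stored or visited states. The running time is therefore polynomial. ∎

## Appendix D. Deferred Algorithm and Proof for Section 6

Here $p$ denotes a polynomial in $d,H,\iota$ that may change from line to line. We may assume $n\ge4dH$, since otherwise $K\le p$. We keep the data collection, epochs and doubling rule of Algorithm 1, now with $\Gamma=p\sqrt K$. Lemmas 1, 5 and 6 remain valid.

**An affine surrogate.** Fix an epoch. Let $m_h^\star=\bar{\mathbb E}_{\pi^\star}\bar\phi_h$, $\alpha_h^\star=\bar{\mathbb E}_{\pi^\star}\psi_h$ and $\sigma_\star^2=\bar V_u^{\pi^\star}\ge\sum_h\|\alpha_h^\star\|^2$. The truncated state occupancies of $\pi^\star$ are $\nu_1=\delta_{s_1}$ and $\nu_{h+1}=m_h^{\star\top}\mu_h$. For a Markov policy $\pi$, define
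$$L_\ell(\pi)=\sum_h\nu_h\langle\pi_h,\ell_h\rangle,\qquad e_h(\pi)=\nu_h\langle\pi_h,\bar\phi_h\rangle-m_h^\star,$$
$$x^k(\pi)=\big(L_{g^k}(\pi)-b,\ e_1(\pi),\dots,e_H(\pi)\big).$$
These are affine in $\pi$. Integrating the Bellman equation of $\pi$ against $\nu_h$ and telescoping gives
$$\bar V_\ell^\pi=L_\ell(\pi)+\sum_he_h(\pi)^\top\mu_h\bar V^\pi_{\ell,h+1}.$$
With $Z=[0,1]\times[-2\sqrt dH,2\sqrt dH]^{dH}$, it follows that
$$J^k(\pi):=\bar V_{c^k}^\pi+[\bar V_{g^k}^\pi-b]_+\le L_{c^k}(\pi)+\max_{v\in Z}v^\top x^k(\pi).\tag{12}$$

**One expert per guess.** Let $\mathcal N$ be the $H$-fold product of a $1/(dK^4)$-net of the unit ball, with $\log|\mathcal N|\le dH\iota$. For each $m\in\mathcal N$, simulate the copies of Steps 1, 2 and 4 on the same bins, with three changes.

- Weights $v=(v_0,v_1,\dots,v_H)$ lie in $Z$. The dual steps use $\Pi_Z$ and step size $\rho=1/(3d)$.
- A run updates with $c_h^k+v_0g_h^k+v_h^\top\bar\phi_h$ in place of $\hat Q_{c,h}+y\hat Q_{g,h}$. This function is bounded by $3dH$.
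- A run on bin $j$ outputs the estimate of $x^k(\pi)$ obtained by replacing $m_h^\star$ with $m_h$ and $\nu_{h+1}$ with $m_h^\top\hat\mu_h^j$.

Expert $m$ proposes the Markov policy $\pi^{k}[m]$ obtained by averaging its $n$ copies state by state.

**One expert is good.** Let $m$ be the net point nearest to $m^\star$, which is determined when the epoch starts. We claim that, except with probability $\delta/(6E)$, every initial segment $I$ of the epoch satisfies
$$\sum_{k\in I}\big(J^k(\pi^k[m])-V_{f^k}^{\pi^\star}/Y\big)\le p\sqrt K.\tag{13}$$

Since $\|\hat\mu_h^jV\|\le dK^3\|V\|_\infty$, the error in estimating $\nu_{h+1}V$ equals $\alpha_h^{\star\top}\xi_h^j(V)$ up to $\|V\|_\infty/K$. The functions $V$ involved are predictable and bounded by one. By Lemma 6(a), every output is within $\frac12\sqrt d\,\sigma_\star+p/K$ of its target in Euclidean norm.

Let $x_{k,i}$ and $x'_{k,i}$ be the targets of the main and trial runs. Let $v_k$ attain the maximum in (12) for $\pi^k[m]$. By affinity, $J^k(\pi^k[m])$ is at most
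$$\operatorname{avg}_i\big(L_{c^k}(\pi^{k,i})+y_{k,i}^\top x_{k,i}\big)+\operatorname{avg}_i(v_k-y_{k,i})^\top\hat x_{k,i}+\operatorname{avg}_i(v_k-y_{k,i})^\top(x_{k,i}-\hat x_{k,i}).$$
We sum each term over $k\in I$.

*First term.* Integrate (F1) against $\nu_h$. Since $y_{k,i}^\top x^k(\pi^\star)\le0$, the sum is at most
$$\sum_{k\in I}L_{c^k}(\pi^\star)+p\sqrt K\le\sum_{k\in I}\big(V_{f^k}^{\pi^\star}/Y-\sigma_\star^2\big)+p\sqrt K.$$

*Second term.* Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence
$$\|x_{k,i}-x'_{k,i}\|\le4H\eta\sum_\tau\|y_{\tau,i}-z_{\tau,i}\|,$$
where $\tau$ ranges over the earlier episodes of the block. As $4H\eta\le1/B$, on every initial segment of a block we get
$$\sum_k\|\hat x_{k,i}-\hat x'_{k,i}\|^2\le\sum_k\big(3\|y_{k,i}-z_{k,i}\|^2+3d\sigma_\star^2+p/K\big).$$
By (F6), the second term sums to at most $|I|(\sigma_\star^2/2+p/n)$.

*Third term.* Expand by coordinates. Up to $p/K$, this term is a linear combination of at most $p$ averages $\operatorname{avg}_i\alpha_h^{\star\top}\xi_h^{2(t+i)}(V_i)$, with coefficients bounded by $p$ and predictable $\|V_i\|_\infty\le1$. Here $v_k$ enters only the coefficients, while $y_{k,i}$ is rescaled and absorbed into $V_i$. Lemma 6(b) with $\alpha_i=\epsilon\alpha_h^\star$ bounds each average in absolute value by $\epsilon\sigma_\star^2+1/(\epsilon n)$. Taking $1/\epsilon$ to be a large enough polynomial bounds the sum by $|I|(\sigma_\star^2/2+p/n)$.

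The terms in $\sigma_\star^2$ cancel and $K/n\le B$, which proves (13).

**Choosing an expert.** Evaluate every proposal by (1) for $\ell\in\{c,g,u\}$, using the average of $\hat\mu_h^j$ over the last $n$ bins. The proposals do not depend on these bins. Each $\hat V_{\ell,h+1}$ is independent of their step-$h$ successors, so the centered error vector is $\kappa v/\sqrt n$-sub-Gaussian.

Repeat the proof of Lemma 6(a) with a union bound over $\mathcal N$. Except with probability $\delta/(6E)$, all these error vectors satisfy $\|\xi\|\le v\sqrt{d/(Hn)}\le v/(2H)$. Then all estimates are bounded by $2H$, and (6) gives, for every proposal $\pi$,
$$|\hat V_{\ell,1}(s_1)-\bar V_\ell^\pi|\le2H\sqrt{d\bar V_u^\pi/n}\le\tfrac14\bar V_u^\pi+4dH^2/n.\tag{14}$$

Give each expert the loss $\hat V_{c,1}(s_1)-\hat V_{u,1}(s_1)+[\hat V_{g,1}(s_1)-b]_+$. In each episode, draw an expert by exponential weights and execute its proposal $\pi^k$. Let $\hat x_k=\hat V_{g,1}(s_1)-b$ for that proposal. By (F1) with a tuned rate and Azuma's inequality, the realized regret against every expert is at most $p\sqrt K$ on all initial segments, except with probability $\delta/(6E)$.

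By (14), the loss of expert $m$ is at most $J^k(\pi^k[m])+p/n$. By (14) and (2), the loss of the drawn expert is at least
$$V_{f^k}^{\pi^k}/Y+[\hat x_k]_+-(H+3)U_k-p/n .$$
With (13), this proves the inequality of Lemma 4 with right-hand side $p\sqrt K+(H+3)\sum_{k\in I}U_k$. Likewise, $V_{g^k}^{\pi^k}-b\le\hat x_k+(H+1)U_k+p/n$. Lemmas 1 and 5 now give Theorem 2, exactly as they gave Theorem 1. ∎

## Appendix E. Deferred Algorithm and Proofs for Section 7

### E.1 Proof of Theorem 3

Let $D=\lceil\sqrt K\rceil$, $\epsilon=1/(4\sqrt D)$ and $L=4K$. Cut the episodes into at most $D$ blocks of length $D$. Take $\phi\equiv1$ and $\mathcal A=\{-1,+1,\mathrm{safe}\}$. Costs at step 1 are zero.

**States.** Let $\Omega$ be a set with functions $\chi_1,\dots,\chi_D$ that are four-wise independent fair signs under the uniform law. Polynomials of degree at most three over a field of characteristic two provide such a set with $|\Omega|\le(2D)^4$.

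Draw hidden columns $r_1,\dots,r_L$ independently and uniformly from $\{1,\dots,L\}$. With probability $1/2$, the state $s_2$ is uniform on $\Omega$. Otherwise it is the cell $(l,r_l)$ of an $L\times L$ table, with the row $l$ uniform. There are $O(K^2)$ states.

**Costs.** At the start of block $j$, the adversary draws a fair sign $\zeta_j$ and a table $o_j$ of independent signs. The entry $o_j(l,r_l)$ has mean $\epsilon\zeta_j$ if row $l$ has not yet been visited. All other entries are fair. Define
$$G_j(\omega,\pm1)=\frac{1\pm\chi_j(\omega)}2,\qquad G_j(\omega,\mathrm{safe})=0,\qquad G_j((l,r),a)=\frac{1+o_j(l,r)}2 .$$
Let $\bar o_j=\frac1L\sum_lo_j(l,r_l)$ and $T_j(\pi)=2\mathbb E_\pi[G_j\mid s_2\in\Omega]-1$. Then
$$V_{G_j}^\pi-\tfrac12=\tfrac14\big(T_j(\pi)+\bar o_j\big),\tag{15}$$
and $T_j$ is a fixed function of $\pi$.

At most $L/4$ rows are ever visited, so the conditional mean of $\zeta_j\bar o_j$ lies in $[3\epsilon/4,\epsilon]$. By Hoeffding's inequality,
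$$\epsilon/2\le\zeta_j\bar o_j\le5\epsilon/4\quad\text{for all }j,\tag{16}$$
except with probability $2De^{-K/(128D)}=o(1)$. If a table violates (16), the adversary replaces it by zero. Thus $\|\bar o\|\le5/16$ always.

**Feasibility.** The compact convex set $\{(\mathbb E[\alpha\chi_j])_j:\ \alpha:\Omega\to[-1,1]\}$ has support function $v\mapsto\mathbb E|X|$, where $X=\sum_jv_j\chi_j$. Hölder's inequality and four-wise independence give
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\|v\|/\sqrt3 .$$
The set therefore contains $-\bar o$. By (15), the Markov policy that plays $\pm1$ with the corresponding mean $\alpha(\omega)$ has $V_{G_j}^\pi=1/2$ for all $j$.

**The sign stays hidden.** Consider the process without replacements, and an episode $k$ in block $j$. Condition on the agent's randomness, on the signs other than $\zeta_j$, and on which element of $\Omega$ or which row was drawn in each earlier episode. The agent's remaining observations are independent across rows. They consist of each row of $o_1,\dots,o_j$, together with $r_l$ for visited rows.

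We compare their law given $\zeta_j$ with a reference law that does not depend on $\zeta_j$.

- A row visited before block $j$ has a law independent of $\zeta_j$, which we keep.
- At most $D$ rows were first visited during block $j$. In the reference law, make $o_j(l,r_l)$ fair. The likelihood ratio of each such row has second moment $1+\epsilon^2$.
- For an unvisited row, make all entries fair. Its likelihood ratio is $\frac1L\sum_r\prod_{j'\le j}(1+\epsilon\zeta_{j'}o_{j'}(l,r))$, with second moment $1+((1+\epsilon^2)^j-1)/L$.

Since $D\epsilon^2=1/16$, the product of these second moments is at most $\exp(\frac1{16}+e^{1/16}-1)<5/4$. Each of the two conditional laws is thus within total variation $1/4$ of the reference law, so they are within $1/2$ of each other. Consequently $\Pr(\zeta_jT_j(\pi^k)\ge0)\ge1/4$.

When this event and (16) both hold, no replacement occurs, and $x_k:=V_{G_j}^{\pi^k}-\frac12$ satisfies $|x_k|\ge\epsilon/8$. For large $K$,
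$$\mathbb E\sum_k|x_k|\ge\big(\tfrac14-o(1)\big)\frac{K\epsilon}8\ge\frac{K^{3/4}}{150}.\tag{17}$$

**Conclusion.** For (a), let $g_2^k$ be $G_j$ or $1-G_j$ according to a fresh fair coin. The policy constructed above remains feasible. The proof of (17) is unchanged after also conditioning on the coins. Hence $\mathbb E\,\mathrm{Vio}(K)=\frac12\mathbb E\sum_k|x_k|\ge K^{3/4}/300$.

For (b), let $g_2^k=G_j$ and $f_2^k=1-G_j$. Always playing safe costs $(1+\bar o_j)/4\le1/3$. Every feasible policy has loss at least $1/2$ in each episode, and the policy constructed above attains this. Therefore
$$\mathrm{Regret}(K)+2\,\mathrm{Vio}(K)=\sum_k(2[x_k]_+-x_k)=\sum_k|x_k|.$$
In both cases, averaging over the hidden columns yields a fixed transition kernel with the stated bound. ∎

### E.2 Proof of Theorem 4

If $K<d^2H$, the trivial bound suffices. Otherwise use blocks of length $D=\lceil d\sqrt{HK}\rceil\le K$, and execute one Markov policy throughout each block.

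**Algorithm.** At the end of a block, process each of its episodes $k$ as follows. Let $r_k$ be the number of later episodes in the block. Form from them $H$ fixed disjoint groups of size $N=\lfloor r_k/H\rfloor$. Build $\Lambda_h$ and $\hat\mu_h$ from the step-$h$ transitions of group $h$, with ridge parameter $1$. With $\beta=2H\sqrt{d\iota}$, set for $\ell\in\{f,g\}$
$$\hat Q^k_{\ell,h}=\ell_h^k+\Pi_{[0,H-h]}\big(\phi^\top\hat\mu_h\hat V^k_{\ell,h+1}-\beta\|\phi\|_{\Lambda_h^{-1}}\big),\qquad\hat V_{\ell,h}^k=\langle\pi_h^k,\hat Q_{\ell,h}^k\rangle,\qquad \hat V^k_{\ell,H+1}=0.$$
Let $\hat x_k=\hat V_{g,1}^k(s_1)-b$.

Then make one exponential weights update at every state, with loss $\sum_k(\hat Q_{f,h}^k/Y+\mathbf 1\{\hat x_k>0\}\hat Q_{g,h}^k)$ and rate $\sqrt{\log|\mathcal A|/(H^2KD)}$. Finally, perform the test of Step 6 with $\Gamma=C_2d^{1/2}H^{9/4}\iota K^{3/4}$, for a large absolute constant $C_2$. The policy is uniform at the start of each phase.

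**Estimation.** Given the history up to the choice of $(f^k,g^k)$, the later trajectories of the block are independent draws under $\pi^k$. The function $\hat V^k_{\ell,h+1}$ depends only on groups above $h$. The calculation of Lemma 6(a), with $\Sigma=\Lambda_h$ and $\kappa=\lambda=1$, gives with high probability
$$\|(\hat\mu_h-\mu_h)\hat V_{\ell,h+1}^k\|_{\Lambda_h}\le H\sqrt{2d\iota}+H\sqrt d\le\beta.$$
Hence, at every pair,
$$0\le\ell_h^k+\mathbb P_h\hat V^k_{\ell,h+1}-\hat Q^k_{\ell,h}\le2\beta\|\phi\|_{\Lambda_h^{-1}}.\tag{18}$$
The matrix $\Lambda_h$ dominates those built from prefixes of its group. So (F3) and (F5) give $N\,\mathbb E_{\pi^k}\|\phi(s_h,a_h)\|^2_{\Lambda_h^{-1}}\le8d\iota$. All these events hold together with probability at least $1-\delta$.

The last expectation is also at most one, so it is at most $16d\iota/(N+1)\le16dH\iota/(r_k+1)$. By (F2) and (18),
$$0\le V_{\ell^k}^{\pi^k}-\hat V_{\ell,1}^k(s_1)\le\frac{16dH^{5/2}\iota}{\sqrt{r_k+1}}.\tag{19}$$
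There are at most $2K/D$ blocks, so these errors sum to at most $64dH^{5/2}\iota K/\sqrt D\le\Gamma/2$.

**Optimization.** Inequality (18) holds pointwise, so it applies to a comparator chosen in hindsight. The block losses lie in $[0,2HD]$. By (F1), (F2) and the feasibility of $\pi^\star$, in each phase
$$\sum_k\Big(\frac{\hat V^k_{f,1}(s_1)-V_{f^k}^{\pi^\star}}Y+[\hat x_k]_+\Big)\le2H^2\sqrt{KD\log|\mathcal A|}\le\frac\Gamma2 .$$
Together with (19), this gives $R_q/2^q+X_q\le\Gamma$. One block adds at most $HD\le\Gamma$ to $X_q$. Lemma 5 and (19) now bound both the regret and the hard violation. The running time is polynomial for the same reason as in Theorem 1. ∎

## Appendix F. Auxiliary Lemmas

**(F1)** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2.) Consider exponential weights on $N$ actions with a uniform start and rate $\eta$. On $T$ loss vectors with entries in an interval of length $L$, its regret is at most $\log N/\eta+\eta TL^2/8$.

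**(F2)** (Shani et al., 2020, Lemma 1; Cassel and Rosenberg, 2024, Lemma 14.) Let the kernels be stochastic or substochastic, and let $\hat V_h=\langle\hat\pi_h,\hat Q_h\rangle$ with $\hat V_{H+1}=0$. For every Markov policy $\pi$,
$$\hat V_1(s_1)-V_\ell^\pi=\sum_h\mathbb E_\pi\big[\langle\hat Q_h,\hat\pi_h-\pi_h\rangle(s_h)+(\hat Q_h-\ell_h-\mathbb P_h\hat V_{h+1})(s_h,a_h)\big].$$

**(F3)** (Rosenberg et al., 2020, Lemma D.4.) For adapted $X_1,\dots,X_T\in[0,1]$, we have $\sum_t\mathbb E[X_t|\mathcal F_{t-1}]\le2\sum_tX_t+4\iota$, except with probability $2Te^{-\iota}$.

**(F4)** (Tropp, 2012, Theorem 1.1.) Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $R$ and that their sum has mean $I$. Then the sum dominates $I/2$, except with probability $de^{-1/(8R)}$.

**(F5)** (Abbasi-Yadkori et al., 2011, Lemma 11.) If $\|\phi_t\|\le1$ and $\Lambda_t=I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top$, then $\sum_{t\le N}\|\phi_t\|^2_{\Lambda_t^{-1}}\le2d\log(1+N)$.

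**(F6)** (Extragradient; see Juditsky et al., 2011.) Let $Z$ be closed and convex with $z_1=0\in Z$. For arbitrary vectors $x_i,x_i'$, let $y_i=\Pi_Z(z_i+\rho x'_i)$ and $z_{i+1}=\Pi_Z(z_i+\rho x_i)$. For every $v\in Z$,
$$\sum_ix_i^\top(v-y_i)\le\frac{\|v\|^2}{2\rho}+\sum_i\Big(\frac\rho2\|x_i-x'_i\|^2-\frac{\|y_i-z_i\|^2}{2\rho}\Big).$$

*Proof.* The optimality conditions of the two projections give
$$2\rho x_i^\top(v-z_{i+1})\le\|v-z_i\|^2-\|v-z_{i+1}\|^2-\|z_{i+1}-z_i\|^2,$$
$$2\rho x_i'^\top(z_{i+1}-y_i)\le\|z_{i+1}-z_i\|^2-\|z_{i+1}-y_i\|^2-\|y_i-z_i\|^2.$$
Add $2\rho(x_i-x_i')^\top(z_{i+1}-y_i)\le\rho^2\|x_i-x_i'\|^2+\|z_{i+1}-y_i\|^2$, and sum over $i$. ∎
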